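# When Matrix Chains Collapse: A Correction and a Short Proof of the Rank-1 Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Several attribution methods compute a saliency map by multiplying one non-negative matrix per network layer. Sixt, Granz and Landgraf explain their class insensitivity by a theorem: if the columns of infinitely many factors have dot products bounded away from zero, the normalized product converges to a rank-1 matrix. This statement cannot be proved at full strength, because it is false. The normalized powers of one $3\times3$ matrix satisfying all hypotheses converge to a matrix of rank 2. We correct the theorem by taking the column sums of the product into account, and prove the corrected version in two short steps, with an explicit rate. For the $z^+$-rule, the intended application, the original hypotheses suffice and the proof reduces to one identity. Examples show that the correction is sharp.

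## 1 Introduction

A saliency map is supposed to show which parts of an input led a network to its decision. Yet some maps barely react when the last layers are randomized (Adebayo et al., 2018). Sixt et al. (2020) traced this behavior, for the $z^+$-rule, to a long product of non-negative matrices that is almost of rank 1. When does such a product collapse, and how little is needed to prove it?

Their Theorem 1 asserts that bounded factors with uniformly non-orthogonal columns are enough. They are not. Induction on $n$ gives

$$
A=\begin{pmatrix}1&1&1\\0&2&0\\0&0&2\end{pmatrix},\qquad
A^n=\begin{pmatrix}1&2^n-1&2^n-1\\0&2^n&0\\0&0&2^n\end{pmatrix},\qquad
\frac{A^n}{2^n}\to\begin{pmatrix}0&1&1\\0&1&0\\0&0&1\end{pmatrix}.
\tag{1}
$$

Any two distinct columns of $A$ have dot product 1, but the limit has rank 2. The columns of $A$ overlap only in the first coordinate, and the first column of the product becomes negligible.

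We therefore prove a corrected statement, in which an overlap at coordinate $i$ counts in proportion to the size of column $i$ of the product so far. The proof uses the classical cancellation argument for Markov chains and needs no angles, projective metric or spectral theory. It gives one bound for all non-negative chains without zero columns.

The bound shows that the original conclusion holds whenever the normalized product has a limit without a zero column. It also covers the $z^+$-rule, so the explanation that Sixt et al. give for the failure of this rule stands.

## 2 Theoretical Analysis

**Notation.** A *chain* is a sequence $A_1,A_2,\dots$ of non-negative matrices of matching sizes, none with a zero column. The matrices need not be square. For vectors, $\|\cdot\|$ is the $\ell_1$-norm and $\hat a=a/\|a\|$. For matrices, $\|\cdot\|$ is the largest $\ell_1$-norm of a column. Put
$$M_0=\mathrm{Id},\qquad M_n=A_1\cdots A_n,\qquad \bar M_n=M_n/\|M_n\|.$$
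Normalizing by another norm affects neither the existence nor the rank of $\lim\bar M_n$.

No column of $M_n$ is zero. We write the $j$-th column of $\bar M_n$ as $w_j(n)\,u_j(n)$, where the *direction* $u_j(n)$ is a probability vector and the *weight* $w_j(n)$ lies in $(0,1]$. The largest weight is 1, and we call the smallest $\rho_n$.

The chain *collapses* if $\max_j\|u_j(n)-c\|\to0$ for a fixed vector $c$. In that case all angles between columns tend to zero, and $\|\bar M_n-c\,w(n)^T\|\to0$. If the weights also converge, to $\gamma$ say, then $\bar M_n$ converges to the rank-1 matrix $c\gamma^T$.

**The original statement.** We refer to the revised arXiv version of Sixt et al. (2020). Including the standing conditions in its Appendix A, the hypotheses are as follows.

> **(H)** The sizes of the $A_n$ are bounded, and every column $a$ satisfies $0<\epsilon_0\le\|a\|\le L$. There are $\epsilon>0$ and an infinite set $I$ such that $\langle a,b\rangle\ge\epsilon$ for all columns $a,b$ of $A_n$ whenever $n\in I$.

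Allowing $a=b$ is no restriction, since we may decrease $\epsilon$. The claimed conclusion is that $\bar M_n$ converges to a rank-1 matrix. The constant chain (1) satisfies (H) with $\epsilon_0=\epsilon=1$, $L=3$ and $I=\mathbb N$, and so refutes the claim.

### 2.1 Non-negative Chains

Define the *weighted overlap* at step $n$ by
$$
\delta_n=\min_{a,b}\ \sum_i w_i(n-1)\,\min(\hat a_i,\hat b_i)\in[0,1],
\tag{2}
$$
where $a,b$ range over the columns of $A_n$.

**Theorem 1.** *For every chain there is a probability vector $c$ such that, for all $n$,*
$$
\|\bar M_n-c\,w(n)^T\|\ \le\ \max_j\|u_j(n)-c\|\ \le\ 2\prod_{k=1}^n(1-\delta_k).
\tag{3}
$$
*In particular, the chain collapses if $\sum_n\delta_n=\infty$.*

For stochastic matrices this is a classical bound (Dobrushin, 1956; Hajnal, 1958). Appendix A contains a self-contained proof of the general case.

Geometrically, each new direction is an average of the old ones, so the convex hulls of the directions are nested. Any two of these averages share a fraction at least $\delta_n$ of their mass, and the shared part cancels in their difference. The diameter of the hull therefore shrinks by the factor $1-\delta_n$.

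Three lower bounds on $\delta_n$, given in Appendix B, yield the corrected form of the original theorem. Let $N(n)=|I\cap\{1,\dots,n\}|$.

**Corollary 2.** *Assume* (H).

**(a)** *If $\sum_{n\in I}\rho_{n-1}=\infty$, the chain collapses.*

**(b)** *If $\bar M_n$ converges to a matrix without a zero column, that matrix has rank 1.*

**(c)** *If every column of every $A_n$ sums to 1, then $\|M_n-c\mathbf 1^T\|\le2(1-\epsilon)^{N(n)}$.*

**(d)** *If all entries of $A_n$ are at least $\eta>0$ for $n\in I$, the chain collapses, and the bound in (3) is at most $2(1-\eta/L)^{N(n)}$.*

Thus under (H) alone, either the chain collapses or its smallest weights are summable along $I$.

### 2.2 $z^+$-Rule

Consider a layer with weight matrix $W$ and input $h$. The $z^+$-rule (Bach et al., 2015; Montavon et al., 2017) sends the fraction
$$\frac{[W_{ij}h_j]^+}{\sum_k[W_{ik}h_k]^+}$$
of the relevance of neuron $i$ to input $j$, where $[t]^+=\max(t,0)$ and the denominators are assumed non-zero. These fractions form column $i$ of the layer's matrix, and they sum to 1. So Corollary 2(c) applies to every $z^+$-chain satisfying (H). For constant width, it gives exactly the claimed rank-1 limit.

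This case has a particularly short proof of its own.

*Direct proof of Corollary 2(c).* Let $v_i$ be the columns of $M_{n-1}$, and let $a,b$ be columns of $A_n$. Since $a$ and $b$ are probability vectors, $M_{n-1}a$ lies in the convex hull of the $v_i$, and
$$
M_{n-1}a-M_{n-1}b=\sum_{i\ne j}a_ib_j\,(v_i-v_j),\qquad \sum_{i\ne j}a_ib_j=1-\langle a,b\rangle .
\tag{4}
$$
So the convex hulls of the columns are nested compact sets. Their diameter starts at no more than 2 and is multiplied by at most $1-\epsilon$ at each $n\in I$. Take $c$ in their intersection. ∎

This also covers networks of finite depth. For a fixed input, the $n$-th hull depends only on the first $n$ layers. It contains the saliency map, scaled to sum 1, for every class and all parameters of the later layers. Changing the class or randomizing those layers therefore moves the map by at most $2(1-\epsilon)^{N(n)}$.

### 2.3 Convergent Factors

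When the factors converge, the missing condition can be read off from their limit.

**Theorem 3.** *Let a chain of $d\times d$ matrices converge to a matrix $A$ with $\langle a,b\rangle>0$ for all columns $a,b$. Then $\bar M_n$ converges to a rank-1 matrix without a zero column if and only if $A$ has a left eigenvector with all entries positive.*

The proof is in Appendix C. By Perron's theorem, every positive square matrix has such an eigenvector. Up to transposition, Theorem 3 therefore contains the rank-1 convergence proved by Friedland (2006) for positive factors with a positive limit.

## 3 Evaluation

We test the sharpness of Corollary 2 on chains that can be computed exactly.

**The divergence condition.** For a bounded sequence $t_n\ge1$, let
$$A_n=\begin{pmatrix}1&1&1\\0&t_n&0\\0&0&t_n\end{pmatrix}.$$
Then (H) holds with $I=\mathbb N$. The column sums of $M_n$ are $1,m_n,m_n$, where $m_0=1$ and $m_n=1+t_nm_{n-1}\ge n+1$. Hence $\rho_n=1/m_n\to0$.

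The last two diagonal entries of $\bar M_n$ equal $\theta_n=t_1\cdots t_n/m_n$, and $\theta_n/\theta_{n-1}=t_nm_{n-1}/m_n=1-\rho_n$. Therefore
$$
\bar M_n\to\begin{pmatrix}0&1-\theta&1-\theta\\0&\theta&0\\0&0&\theta\end{pmatrix},\qquad \theta=\prod_{n\ge1}(1-\rho_n).
$$
The limit has rank 1 exactly when $\theta=0$, that is, when $\sum\rho_n=\infty$. In this family, the condition of Corollary 2(a) is thus necessary as well as sufficient.

For example, $t_n=((n+1)^\alpha-1)/n^\alpha$ gives $\rho_n=(n+1)^{-\alpha}$. The limit has rank 1 for $\alpha=1$ and rank 2 for every $\alpha>1$.

**Existence of the limit.** Let $A_n$ alternate between
$$\begin{pmatrix}1&2\\1&2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}2&1\\2&1\end{pmatrix}.$$
Then $M_n=3^{n-1}A_n$. The chain collapses, but $\bar M_n$ has no limit. So even for positive factors, $w(n)$ in (3) cannot be replaced by a fixed vector.

**The positivity condition.** Could a condition weaker than positivity, imposed only on the factors with $n\in I$, replace the one in Corollary 2(d)? Let $A$ be *any* non-negative matrix whose columns have positive dot products, with no zero row and with at least one zero entry. We build a chain satisfying (H), with $A_n=A$ for $n\in I$, that does not collapse. The use of diagonal factors follows Thomas (2022, Counterexample 1.2).

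Choose $i,j,j'$ with $A_{ij}=0<A_{ij'}$. Let $B$ have two rows, with $i$-th column $e_2$ and all other columns $e_1$. Let $E$ have the two columns $e_j,e_{j'}$. Then, for some $\alpha,\kappa>0$ and $\beta\ge0$, and every $t>0$,
$$
BAE=\begin{pmatrix}\alpha&\beta\\0&\kappa\end{pmatrix},\qquad
\operatorname{diag}(t,1)\,BAE\,\operatorname{diag}\!\Big(\frac1{t\alpha},\frac1\kappa\Big)=\begin{pmatrix}1&t\beta/\kappa\\0&1\end{pmatrix}.
$$
Concatenate these blocks for $t=\frac12,\frac14,\dots$, writing each diagonal matrix as a power of one with diagonal entries in $[\frac12,2]$. The resulting chain satisfies (H). At the ends of the blocks, $M_n$ converges to a matrix of determinant 1, so the chain does not collapse.

## 4 Discussion

Where does the original proof break? Its step (2) rescales the columns $v_i$ of the product to unit length. This changes the coefficients $a_i$ of the next factor to $\|v_i\|_2\,a_i$. The monotonicity shown in that step survives the change. Step (3), however, applies the bounds assumed for the original coefficients to the rescaled ones. In (1), the only shared coordinate has weight $1/(2^{n+1}-1)$, so no uniform bound remains. Definition (2) keeps track of this rescaling.

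**What makes the proof short.** We normalize columns by their sum, which is linear on non-negative vectors. Non-negative combinations then become exact averages, and a single contraction inequality gives monotonicity, the limit direction and the rate. The cosine argument treats monotonicity, convergence and speed separately. The usual route for positive matrices requires Hilbert's projective metric and the contraction theorem of Birkhoff (1957). Here that case follows because the largest weight is 1.

**Limitations.** We prove a corrected theorem, not the printed one. The condition in Corollary 2(a) is sharp in the sense of Section 3, but it is not necessary for every chain. It involves the column sums of the product, whereas (c), (d) and Theorem 3 involve only the factors. We have not measured overlaps in trained networks, and we do not treat rules with negative entries.

## 5 Related Work

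**Stochastic matrices.** Contraction by overlap goes back to Markov's paper of 1906 (see Seneta, 1996). Dobrushin (1956) and Hajnal (1958) developed it for inhomogeneous chains. Identity (4) is one step of the independent coupling of Doeblin (1938). We claim neither these ideas nor the stochastic case as new.

**Non-negative matrices.** Hajnal (1976) gave conditions under which long products are close to rank 1, and Corollary 2(d) is a result of that type. Cohn and Nerman (1990) represented non-negative products by stochastic ones and then applied Markov chain arguments. Bansaye et al. (2017) combine a similar normalization with Doeblin conditions for semigroups. Step (1) of our proof is this normalization, used for one step at a time. The picture of nested cones appears in Sixt et al. (2020).

The closest work is that of Thomas (2022). His Theorem 1.5 proves convergence in direction, under other hypotheses, using extreme points of the convex hull of normalized columns. His Theorem 3.1 shows that normalized products diverge in general. His Counterexample 1.2, an aperiodic product of two $2\times2$ matrices with a rank-2 limit point, is given in a different context, but it satisfies (H) and so already contradicts the original statement. Example (1) shows that the statement fails even when the chain is constant and the limit exists. Our contribution consists of this example, the location of the error, and a sharp correction with a direct proof.

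**Attribution.** Zhang et al. (2018) interpret the propagation of positive relevance as a Markov chain. Biccari et al. (2026) use Dobrushin's coefficient to obtain rank-1 approximations for attention rollout.

## 6 Conclusion

Non-orthogonal columns alone do not force a non-negative chain towards rank 1. They do so when the overlap lies on coordinates that keep enough weight in the product, and averaging and cancellation suffice to prove it. The $z^+$-rule conserves relevance, so all its weights equal 1 and its collapse follows under the original hypotheses.

## A Proof of Theorem 1

**Conditions on $A_n$.** We use only that the factors are non-negative and have no zero column.

**Proof sketch.** Let $H_n$ be the convex hull of the directions $u_j(n)$. We show that **(1)** $H_n\subseteq H_{n-1}$ and **(2)** $\operatorname{diam}H_n\le(1-\delta_n)\operatorname{diam}H_{n-1}$.

**Proof.** Write $u_i=u_i(n-1)$ and $w_i=w_i(n-1)$.

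**(1)** Let $a$ be a column of $A_n$. The column $M_{n-1}a$ of $M_n$ is a positive multiple of $\sum_iw_i\hat a_iu_i$. Its direction is therefore
$$
\sum_ip_iu_i,\qquad\text{where}\quad p_i=\frac{w_i\hat a_i}{\langle w,\hat a\rangle}\ \ge\ w_i\hat a_i .
$$
The inequality holds because $0<\langle w,\hat a\rangle\le1$. Since $p$ is a probability vector, $H_n\subseteq H_{n-1}$. These nested non-empty compact sets have a common point $c$, which is a probability vector.

**(2)** Let $q$ arise in the same way from a column $b$. Put $m_i=\min(p_i,q_i)$ and $s=\sum_im_i$. Step (1) gives $s\ge\delta_n$. The vectors $p-m$ and $q-m$ are non-negative and each sums to $1-s$. Hence, for some $x,y\in H_{n-1}$,
$$
\sum_ip_iu_i-\sum_iq_iu_i=\sum_i(p_i-m_i)u_i-\sum_i(q_i-m_i)u_i=(1-s)(x-y).
$$
A set and its convex hull have the same diameter, so $\operatorname{diam}H_n\le(1-\delta_n)\operatorname{diam}H_{n-1}$.

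Since $\operatorname{diam}H_0\le2$ and $u_j(n),c\in H_n$, the second inequality in (3) follows. The first holds because $w_j(n)\le1$. ∎

## B Convergence Speed

**Proof of Corollary 2.** For $x,y\in[0,1]$ we have $\min(x,y)\ge xy$. So (H) gives
$$\delta_n\ \ge\ \rho_{n-1}\min_{a,b}\langle\hat a,\hat b\rangle\ \ge\ \rho_{n-1}\,\epsilon/L^2\qquad(n\in I).$$

**(a)** The right side of (3) is at most
$$2\exp\Big(-\frac{\epsilon}{L^2}\sum_{k\in I,\ k\le n}\rho_{k-1}\Big),$$
which tends to zero.

**(b)** The weights converge to a positive vector $\gamma$. So (a) applies, and the limit is $c\gamma^T$.

**(c)** Here $\bar M_n=M_n$, all weights are 1, and we may take $L=1$. Thus $\delta_n\ge\epsilon$ for $n\in I$.

**(d)** Some $w_i(n-1)$ equals 1. For $n\in I$, its term in (2) is at least $\eta/L$. ∎

## C Proof of Theorem 3

**Necessity.** The weights converge to a positive vector $\gamma$. The row $w(n)^T$ equals $w(n-1)^TA_n$ divided by its largest entry. In the limit, $\gamma^TA$ is a positive multiple of $\gamma^T$.

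**Sufficiency.** **(1)** Let $\gamma^TA=\lambda\gamma^T$ with $\gamma$ positive. Then $\lambda>0$. Put $D=\operatorname{diag}(\gamma)$. Replacing each $A_n$ by $\lambda^{-1}DA_nD^{-1}$ replaces $M_n$ by $\lambda^{-n}DM_nD^{-1}$, and affects neither the hypotheses nor the conclusion. So we may assume that the columns of $A$ sum to 1. Corollary 2(c) then gives $A^k\to\pi\mathbf 1^T$ for a probability vector $\pi$, and hence $A\pi=\pi$.

**(2)** Let $x_n=w(n)/\langle w(n),\pi\rangle$, and let $r_n$ be its largest entry. Fix $0<\eta<\frac14$ and choose $k\ge1$ with $\|A^k-\pi\mathbf 1^T\|<\eta$. The non-negative matrices $B_n=A_{n+1}\cdots A_{n+k}$ tend to $A^k$. So for large $n$,
$$\|B_n-\pi\mathbf 1^T\|\le\eta\qquad\text{and}\qquad B_n\pi\ge(1-\eta)\pi\ \text{ entrywise}.$$
Since $\langle x_n,\pi\rangle=1$, every entry of $x_n^TB_n$ is within $\eta r_n$ of 1, and $x_n^TB_n\pi\ge1-\eta$. From $x_{n+k}^T=x_n^TB_n/(x_n^TB_n\pi)$ we obtain
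$$r_{n+k}\le\frac{1+\eta r_n}{1-\eta}.$$
The right side is affine in $r_n$, with slope less than 1 and fixed point $1/(1-2\eta)<2$. Iterating along each residue class modulo $k$ shows that $r_n\le2$ for all large $n$.

**(3)** For large $n$, the entries of $x_n^TB_n$ therefore lie in $[1-2\eta,1+2\eta]$, so $\rho_{n+k}\ge(1-2\eta)/(1+2\eta)$. As $\eta$ was arbitrary, $w(n)\to\mathbf 1$. The chain satisfies (H), with $I$ the set of all large $n$. Corollary 2(a) now gives $\bar M_n\to c\mathbf 1^T$. ∎
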